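# THE SHAPE OF THE LIKELIHOOD FOR THE WEIGHT OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ binomial counts whose success probabilities are sampled from a Dirichlet process with a fixed beta shape and unknown weight $c$. Liu (1996) stated that the log-likelihood is concave in $\log c$. We show that almost nothing of this statement can be kept. A nonconstant likelihood has at most $n-2$ stationary points, and this number is attained, with the points near any prescribed positions. The largest possible number of modes of a fixed depth $\delta\ge1$ lies between multiples of $(n/\log n)^{1/2}$ and $n^{1/2}$ for large $n$. As $n$ varies, multiples of the likelihood approximate uniformly every nonnegative continuous function on $[0,\infty)$ that vanishes at infinity, and the posterior of the number of clusters approximates every distribution on the positive integers. These examples use large and unequal numbers of trials. With a common number $l$ of trials, and data drawn from the model with $c$ proportional to $n$, there are at least $l-o(l)$ local maxima with a probability that stays away from zero as $n\to\infty$. For the uniform shape, two trials already allow two maxima.

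*Key words and phrases.* Dirichlet process, empirical Bayes, marginal likelihood, multimodality, number of clusters.

## 1. Introduction.

The Dirichlet process $\mathscr D(cH)$ of Ferguson (1973) is specified by a probability measure $H$, its shape, and a number $c>0$, its weight. The weight governs the number of ties in a sample [Antoniak (1974)], and it is often chosen by maximum likelihood. We study the function that is being maximized. The model is that of Berry and Christensen (1979) and Liu (1996):

1. $F\sim\mathscr D(cH)$, where $H=\mathrm{Beta}(a,b)$ and $a,b>0$ are fixed throughout.
2. Given $F$, the unobserved $\zeta_1,\dots,\zeta_n$ are independent draws from $F$.
3. Given the $\zeta_i$, the counts $y_i\sim\mathrm{Bin}(l_i,\zeta_i)$ are independent.

A *data set* of size $n$ is a list of $n$ pairs $(l_i,y_i)$. We write $L(c)$ for its probability and $N$ for the number of distinct $\zeta_i$, or clusters.

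Liu (1996, Theorem 4) showed that $L$ is stationary exactly where the prior and posterior means of $N$ agree. In his Section 3.2 he also stated that $\log L$ is concave in $\log c$. From this he inferred that the maximizer is unique, which his argument for the convergence of the Monte Carlo maximizer requires. The estimator was taken up by McAuliffe, Blei and Jordan (2006), among others.

Two special cases suggest that $L$ should be well behaved. If the $\zeta_i$ are observed, concavity holds. If every $l_i=1$, then $L$ is a compound multinomial likelihood, and Levin and Reeds (1977), settling a conjecture of Good (1965), proved that it is unimodal. In general, however, concavity fails. Kyung, Gill and Casella (2010), in the closest earlier work, pointed out that the curve has finite limits at both ends and that a root of the likelihood equation can be a minimum. This leaves open whether a weaker property holds, such as a bounded number of modes. The difficulty is that the coefficients of $L$ are sums over partitions of beta integrals and cannot be assigned at will. To our knowledge, it has not been determined which curves come from actual data.

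In this paper we find the exact maximum number of stationary points, and the maximum number of deep modes up to a factor of order $(\log n)^{1/2}$. We also show that the likelihood curve and the posterior of $N$ are essentially arbitrary. Section 2 states these results and proves the upper bounds. Section 3 constructs the data, using very large and unequal $l_i$. Section 4 treats equal $l_i$ and data generated by the model with $c$ proportional to $n$. It shows in particular that the theorem of Levin and Reeds does not extend from one trial to two. Two approximation arguments are deferred to the Appendix.

## 2. Some results on the shape of the likelihood.

Put $(x)_q=x(x+1)\cdots(x+q-1)$ and $g_i(\zeta)=\binom{l_i}{y_i}\zeta^{y_i}(1-\zeta)^{l_i-y_i}$. The formula of Lo (1984), in the form of Theorems 1 and 2 of Liu (1996), is

$$
L(c)=\frac{Z(c)}{(c)_n},\qquad Z(c)=\sum_{\mathbf P}\prod_{B\in\mathbf P}\Big\{c\,\Gamma(|B|)\int\prod_{i\in B}g_i\,dH\Big\}=\sum_{m=1}^n z_mc^m, \tag{1}
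$$

where $\mathbf P$ runs over the partitions of $\{1,\dots,n\}$. Moreover, $\mathscr P(N=m\mid\mathbf y)=z_mc^m/Z(c)$. We call $Z$ the *cluster polynomial* of the data. Its coefficients are proportional to Liu's $m$-spike likelihoods.

Let $d=\log c$ and $f(d)=\log L(e^d)$. The prior mean and variance of $N$ are

$$
M(d)=\sum_{i=0}^{n-1}\frac{c}{c+i},\qquad M'(d)=\sum_{i=1}^{n-1}\frac{ci}{(c+i)^2}\le M(d).
$$

Differentiation of (1) gives Liu's identities

$$
f'(d)=\mathscr E(N\mid\mathbf y)-M(d),\qquad f''(d)=\mathrm{Var}(N\mid\mathbf y)-M'(d). \tag{2}
$$

The likelihood can be constant, as it is for uniform $H$ and the two pairs $(1,1)$ and $(2,1)$. Stationary points and local maxima always refer to the open interval $(0,\infty)$.

**THEOREM 1 (Stationary points).** *Let $n\ge3$.*

(a) *If $L$ is not constant, then $L'$ has at most $n-2$ zeros, counted with multiplicity.*

(b) *Given $0<c_1<\dots<c_{n-2}$ and $\varepsilon>0$, there is a data set of size $n$ for which $L'$ has exactly $n-2$ zeros. They are simple, the $j$th lies within $\varepsilon$ of $c_j$, and the first is a maximum of $L$.*

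*Hence the largest number of strict local maxima for data of size $n$ is $\lfloor(n-1)/2\rfloor$.*

PROOF OF (a). Like Levin and Reeds, we use the variation diminishing property of the Laplace transform. By (1),

$$
L(c)=\beta_0+\sum_{k=1}^{n-1}\frac{\beta_k}{c+k},\qquad -L'(c)=\int_0^\infty e^{-cs}u(s)\,ds,\quad u(s)=s\sum_{k=1}^{n-1}\beta_ke^{-ks}. \tag{3}
$$

The function $u$ is $se^{-s}$ times a nonzero polynomial in $e^{-s}$ of degree at most $n-2$. It therefore changes sign at most $n-2$ times.

The transform $\hat u$ has no more zeros than $u$ has sign changes. This is clear when there is no sign change. If there is one at $s_0$, then $e^{-cs_0}\{e^{cs_0}\hat u(c)\}'$ is the transform of $(s_0-s)u(s)$, which has one sign change fewer. Rolle's theorem completes the induction. □

The modes produced in (b) are shallow. To count modes that matter for inference, say that $L$ has *$J$ modes of depth $\delta$* if there are $d_0<\dots<d_J$ with

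$$
\max_{[d_{j-1},d_j]}f\ \ge\ \max\{f(d_{j-1}),f(d_j)\}+\delta,\qquad j=1,\dots,J.
$$

Let $J(n,\delta)$ be the largest such $J$ over all data sets of size $n$.

**THEOREM 2 (Deep modes).** *For $n\ge2$ and $\delta\ge1$,*

$$
\frac1{60}\Big(\frac n{\delta\log n}\Big)^{1/2}-2\ \le\ J(n,\delta)\ \le\ 4\Big(\frac n\delta\Big)^{1/2}+3\log n+3 .
$$

PROOF OF THE UPPER BOUND. Since $1\le N\le n$, (2) gives $-nc\le f'\le n^2/(2c)$. Thus $f$ falls by at most $1/2$ on $c\le1/(2n)$ and rises by at most $1/2$ on $c\ge n^2$. All but two of the intervals $[d_{j-1},d_j]$ therefore lie in $[-\log(2n),2\log n]$. At most $\log(2n^3)$ of these are longer than 1.

We have $M'\le c\log(1+n/c)\le(cn)^{1/2}$ and $M'\le n^2/c$. By (2),

$$
f''(d)\ge-n\,e^{-|d-\log n|/2}.
$$

Consider an interval $I$ of length $\Delta\le1$ in the list. Its maximizer is a stationary point within $\Delta/2$ of an endpoint, so $\delta\le(n\Delta^2/8)\sup_Ie^{-|d-\log n|/2}$. Consequently

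$$
(8\delta)^{1/2}\le e^{1/4}n^{1/2}\int_Ie^{-|x-\log n|/4}\,dx .
$$

The integral over the whole line is 8. Hence there are at most $8^{1/2}e^{1/4}(n/\delta)^{1/2}\le4(n/\delta)^{1/2}$ such intervals. □

The prior of $N$ is the law of a sum of independent indicators and so is log-concave. The posterior inherits no such property.

**THEOREM 3 (Clustering).** *Fix $c>0$, a probability distribution on the positive integers and $\varepsilon>0$. For some data set, the posterior of $N$ is within $\varepsilon$ of that distribution in total variation.*

**THEOREM 4 (Arbitrary curves).** *Let $\varphi\ge0$ be continuous on $[0,\infty)$ and tend to $0$ at infinity. For every $\varepsilon>0$ there are a data set and a constant $A>0$ such that*

$$
\sup_{c>0}|A\,L(c)-\varphi(c)|<\varepsilon .
$$

No rescaling of $c$ is involved in Theorem 4. For example, the range $0.1\le c\le10$ examined by Liu can contain any number of nearly equal peaks, separated by arbitrarily deep valleys of the log-likelihood. The theorem also bears on a full Bayesian analysis. Under any proper prior on $c$, it makes the posterior of $c$ as close as desired, in total variation, to any distribution that is absolutely continuous with respect to the prior.

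## 3. Construction of the data.

Call a polynomial $Z^*$ *attainable with $n$ observations* if it is a coefficientwise limit of positive multiples of cluster polynomials of data sets of size $n$. For $1\le m\le n$ the function $c^m/(c)_n$ is bounded. Hence the corresponding multiples of $L$ converge to $Z^*(c)/(c)_n$ uniformly on $(0,\infty)$.

### 3.1. *Reduction to normal observations.*

We design normal observations with centers $\mu_i$ and precisions $t_i$, depending on a parameter $\Lambda\to\infty$. The size $n$ is fixed in this limit. For a block $B$, put

$$
T_B=\sum_{i\in B}t_i,\qquad S_B=\min_x\sum_{i\in B}t_i(x-\mu_i)^2,\qquad w(B)=\Gamma(|B|)\,e^{-\Lambda}\,T_B^{-1/2}e^{-S_B}.
$$

For a partition, put $w(\mathbf P)=\prod_{B\in\mathbf P}w(B)$. For every $x_0$,

$$
S_B=\sum_{i\in B}t_i(\mu_i-x_0)^2-T_B^{-1}\Big\{\sum_{i\in B}t_i(\mu_i-x_0)\Big\}^2. \tag{4}
$$

**LEMMA 1 (Normal observations).** *Suppose that $t_i$, $1/t_i$ and $|\mu_i|$ are bounded by a fixed power of $\Lambda$. Then there are binomial data sets of size $n$ whose cluster polynomials have the coefficients of $\sum_{\mathbf P}w(\mathbf P)c^{|\mathbf P|}$, up to a common positive factor and factors $1+o(1)$.*

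The proof is in the Appendix.

### 3.2. *Nested groups.*

We place groups of identical observations alternately to the left and right of the origin, each group much less precise than the one before. A group either forms a cluster of its own or is absorbed by earlier clusters. Normally all earlier clusters look alike to it. At an intermediate ratio of precisions, however, it cannot reach the cluster formed by its immediate predecessor. This couples consecutive groups.

**LEMMA 2 (Nested groups).** *Let $q_1,\dots,q_J$ be positive integers, with partial sums $Q_i$ and $Q_0=0$, and let $r_2,\dots,r_J>0$. Declare each index $i\ge2$ to be linked or unlinked. Put $\eta_i=(Q_{i-2})_{q_i}/(Q_{i-1})_{q_i}$ if $i$ is linked and $\eta_i=1$ otherwise. Then*

$$
\sum_{C\subseteq\{2,\dots,J\}}c^{J-|C|}\prod_{i\in C}r_i\prod_{i\in C,\ i-1\notin C}\eta_i \tag{5}
$$

*is attainable with $Q_J$ observations.*

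PROOF. Let $t_1=1$. Let $t_i/t_{i-1}$ be $\Lambda^{-3/2}$ if $i$ is linked and $\Lambda^{-3}$ otherwise. Put $\theta_1=1$ and $\theta_i=r_i/(Q_{i-1})_{q_i}$ for $i\ge2$. Define $A_i$ by

$$
e^{-q_iA_i}=\theta_i\,\Gamma(q_i)\,e^{-\Lambda}(q_it_i)^{-1/2}, \tag{6}
$$

so that $A_i=\Lambda/q_i+O(\log\Lambda)$. Group $i$ consists of $q_i$ observations with precision $t_i$ and center $\mu_i=(-1)^i(A_i/t_i)^{1/2}$. Lemma 1 applies.

Say that a block is *led* by the earliest group $h$ represented in it, and call its members from later groups *followers*. If the block contains $p$ members of group $h$, then $T_B=pt_h\{1+o(1)\}$.

Apply (4) with $x_0=\mu_h$. A follower from group $i$ has $t_i|\mu_i-\mu_h|=O\{(\Lambda t_i)^{1/2}\}$ and $t_i/t_h\le\Lambda^{-3/2}$. So the last term of (4) is $O(\Lambda^{-1/2})$. The follower's contribution to the first term is

$$
t_i(\mu_i-\mu_h)^2=A_i-2(-1)^{i+h}(A_iA_ht_i/t_h)^{1/2}+O(\Lambda^{-1/2}).
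$$

If $i$ is linked and $h=i-1$, the middle term is positive and of order $\Lambda^{1/4}$. We call such a placement *forbidden*. In every other case $t_i/t_h\le\Lambda^{-3}$, and the middle term is $O(\Lambda^{-1/2})$. Therefore

$$
w(B)=\{1+o(1)\}\,\Gamma(|B|)\,e^{-\Lambda}(pt_h)^{-1/2}\prod_{\text{followers}}e^{-A_i}, \tag{7}
$$

with an additional factor tending to 0 if $B$ contains a forbidden placement.

Let $\mathbf P_0$ be the partition into the $J$ groups. Suppose that in $\mathbf P$ group $i$ leads $b_i$ blocks and supplies $e_i$ followers. By (7),

$$
\frac{w(\mathbf P)}{w(\mathbf P_0)}\le\exp\Big\{-\Lambda\sum_i\Big(b_i+\frac{e_i}{q_i}-1\Big)+O(\log\Lambda)\Big\}.
$$

If $b_i=0$, then $e_i=q_i$, so every summand is nonnegative. The ratio thus tends to 0 unless each group is either *open*, meaning $(b_i,e_i)=(1,0)$, or *closed*, meaning $(b_i,e_i)=(0,q_i)$. Group 1 cannot be closed.

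Fix the set $C$ of closed groups. By (6) and (7), the ratio tends to 0 if there is a forbidden placement, and otherwise to

$$
\prod_{i\in C}\theta_i\ \prod_{B\in\mathbf P}\Gamma(|B|)\Big/\prod_{i\notin C}\Gamma(q_i).
$$

We sum this over the permitted partitions by inserting the groups in order. An open group contributes 1. Adding one observation to a block of size $e$ multiplies its gamma factor by $e$. A closed group $i$ therefore contributes $\theta_i(E)_{q_i}$, where $E$ is the current total size of the blocks it may join. We have $E=Q_{i-2}$ if $i$ is linked and $i-1$ is open, and $E=Q_{i-1}$ otherwise. This gives (5). □

PROOF OF THEOREM 1(b). Take every $q_i=1$ and no links. Lemma 2 shows that $c\prod_{i=2}^n(c+r_i)$ is attainable with $n$ observations for all positive $r_i$.

Choose $\beta_1,\dots,\beta_{n-1}$, not all zero, so that the derivative of $R(c)=\sum_k\beta_k/(c+k)$ vanishes at $c_1,\dots,c_{n-2}$. This is possible because there are only $n-2$ linear conditions. The proof of part (a) applies to $R$, so these zeros are simple and there are no others. Changing the sign of $R$ if necessary, we make $c_1$ a maximum.

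For small $\eta>0$, the monic real polynomial

$$
\{1+\eta R(c)\}\prod_{k=1}^{n-1}(c+k)
$$

has a real root near each of $-1,\dots,-(n-1)$. It is therefore of the form $\prod_{i=2}^n(c+r_i)$ with all $r_i>0$. Thus $1+\eta R$ is a limit of multiples of likelihoods of size $n$, with convergence of the coefficients in (3). The derivatives converge as well, so eventually $L'$ changes sign near every $c_j$ in the same direction as $R'$. Part (a) excludes further zeros and multiple zeros. □

PROOF OF THEOREM 3. Take $q_1=\dots=q_J=q$, leave index 2 unlinked and link $3,\dots,J$. Denote (5) by $Z_q$. For $i\ge3$,

$$
\eta_i=\prod_{s=0}^{q-1}\frac{q(i-2)+s}{q(i-1)+s}\le\Big(1-\frac1J\Big)^q .
$$

As $q\to\infty$, only the empty set and the sets $C=\{2,\dots,e\}$ survive. Hence

$$
Z_q(c)\longrightarrow c^J+r_2c^{J-1}+r_2r_3c^{J-2}+\dots+r_2\cdots r_J\,c \tag{8}
$$

coefficientwise. Up to a constant factor, the right side is an arbitrary combination of $c,\dots,c^J$ with positive coefficients. So every distribution with support $\{1,\dots,J\}$ is a limit of posteriors of $N$. As $J$ varies, these distributions are dense in total variation. □

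PROOF OF THEOREM 4. The denominator $(c)_n$ changes with $q$, so (8) alone is not enough. We cancel part of the denominator with further observations.

Let $\mathscr C$ be the uniform closure on $(0,\infty)$ of the positive multiples of likelihoods. Fix $\lambda>0$ and write the limit in (8) as $cP(c)$. To the $J$ groups above, append $n'=\lfloor Jq/(e^\lambda-1)\rfloor$ unlinked groups of size one, with $r$-values $1,\dots,n'$. This multiplies (5) by $\prod_{i=1}^{n'}(c+i)$. With $n=n'+Jq$, it follows that $\mathscr C$ contains

$$
\frac{Z_q(c)}c\prod_{i=n'+1}^{n-1}\Big(1+\frac ci\Big)^{-1}. \tag{9}
$$

As $q\to\infty$ we have $n/n'\to e^\lambda$, so (9) tends to $P(c)e^{-\lambda c}$ uniformly on bounded sets. Also

$$
\prod_{i=n'+1}^{n-1}\Big(1+\frac ci\Big)\ge\binom{Jq-1}J\Big(\frac cn\Big)^J,
$$

and the coefficient of $c^J$ on the right stays away from zero. Thus (9) is $O(1/c)$ for $c\ge1$, uniformly in large $q$, and the convergence is uniform on $(0,\infty)$. By closure, $P(c)e^{-\lambda c}\in\mathscr C$ for every polynomial $P$ with nonnegative coefficients.

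It suffices to treat $\varphi$ supported in some $[0,b_0]$. We use the approximation of Szász (1950). If $Y$ is Poisson with mean $\lambda c$, then

$$
\mathscr E\varphi(Y/\lambda)=e^{-\lambda c}\sum_{m\le\lambda b_0}\varphi(m/\lambda)\frac{(\lambda c)^m}{m!}
$$

belongs to $\mathscr C$. As $\lambda\to\infty$, it converges to $\varphi(c)$ uniformly on $c\le2b_0$, by Chebyshev's inequality and uniform continuity. For $c>2b_0$ it is at most $\sup\varphi$ times the probability that a Poisson variable with mean $2\lambda b_0$ does not exceed $\lambda b_0$. That probability tends to 0. □

### 3.3. *Chains.*

In Lemma 2 the coupling weakens as the earlier groups accumulate observations. For Theorem 2 we need a cheaper device, in which $k$ clusters appear together at a cost of $O(k\log n)$ observations. For $C\subseteq\{1,\dots,k\}$, let $\partial C$ be the number of $v\in\{1,\dots,k-1\}$ such that exactly one of $v$ and $v+1$ is in $C$.

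**LEMMA 3 (Chains).** *Let $q,k,J$ be positive integers and let $c_1,\dots,c_J>0$. Put $K=\binom{2q}q$ and $N_0=J(k+1)+1$. For every $n\ge N_0+2qJk$, the polynomial*

$$
c^{N_0}\prod_{j=1}^J\ \sum_{C\subseteq\{1,\dots,k\}}c^{k-|C|}\,c_j^{|C|}\,K^{-\partial C/2} \tag{10}
$$

*is attainable with $n$ observations.*

PROOF. Choose $J$ disjoint runs of $k+1$ consecutive integers, and one further integer. Call these $N_0$ points *anchors*, and put an observation of precision $\Lambda^3$ at each. The observation at the further integer is repeated as often as is needed to bring the total size to $n$.

Each run has $k$ gaps. Let $\gamma=\Lambda^{-2/3}$. In gap $v$, put $q$ observations at distance $\gamma$ to the left of the midpoint and $q$ at distance $\gamma$ to the right. Their common precision $t_v$ is defined by

$$
\exp\{-2qt_v(1/2-\gamma)^2\}=\theta_v\,\Gamma(2q)\,e^{-\Lambda}(4\Lambda)^{-1/2}, \tag{11}
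$$

with constants $\theta_v>0$ to be chosen. Then $t_v\sim2\Lambda/q$, so $t_v\gamma\to\infty$ and $t_v\gamma^2\to0$. Lemma 1 applies.

A block containing two different anchors has $S_B\ge\Lambda^3/2$ and can be ignored. For the other partitions, $-\Lambda^{-1}\log w(\mathbf P)$ converges to a cost. Each block costs 1. Each gap observation costs $2/q$ times the squared distance from the midpoint of its gap to the center of its block. The center is the anchor if the block has one, and otherwise the mean of the midpoints involved.

In a block with an anchor, a gap observation costs at least $1/(2q)$. Equality holds exactly when the anchor is an end of its gap. The center of a block without an anchor is at distance less than $1/2$ from at most one midpoint. Relative to $1/(2q)$ per member, such a block therefore saves at most 1, which is its own cost. Equality holds exactly when the block consists of the $2q$ observations of one gap.

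The partitions of least cost thus have one block for each anchor, and each gap is of one of two kinds. An *open* gap forms a block of its own. In a *closed* gap, every observation joins an end of the gap. All other partitions have relative weight tending to 0.

For the partitions of least cost, an open gap has

$$
w(B)=\{1+o(1)\}\,\Gamma(2q)\,e^{-\Lambda}(4\Lambda)^{-1/2}.
$$

For a block with an anchor, take $x_0$ in (4) to be the anchor. The last term of (4) is $O(1/\Lambda)$, and to a factor $1+o(1)$ the total $T_B$ does not depend on the partition. Joining the farther end of a gap multiplies the weight by $O(e^{-2t_v\gamma})\to0$. In the limit, therefore, a closed gap sends $q$ observations to each end.

An anchor in a run has gamma factor $1$, $q!$ or $(q!)^2K$, according as it adjoins zero, one or two closed gaps. By (11), closing a set $C$ of gaps in a run multiplies the weight by

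$$
K^{\#\{v:\ v,\,v+1\in C\}}\prod_{v\in C}\theta_v(q!)^2
$$

in the limit, and removes $|C|$ blocks. In run $j$ choose $\theta_v(q!)^2=c_jK^{-\nu_v/2}$, where $\nu_v$ is the number of gaps of that run adjacent to $v$. The last display becomes $c_j^{|C|}K^{-\partial C/2}$. □

PROOF OF THE LOWER BOUND IN THEOREM 2. Put

$$
J=\Big\lfloor\frac1{60}\Big(\frac n{\delta\log n}\Big)^{1/2}\Big\rfloor,\qquad k=32J\lceil\delta+4\rceil,\qquad q=\lceil2\log_2n\rceil .
$$

We may assume $J\ge2$. Since $\lceil\delta+4\rceil\le6\delta$ and $2\le q\le4.4\log n$, we have $N_0+2qJk\le4qJk\le n$. Also $K\ge2^q\ge n^2$.

The function $M$ increases from 1 to $n$. Define $d_j$ by $M(d_j)=N_0+(j-\frac12)k$ for $j=1,\dots,J$, and use $c_j=e^{d_j}$ in Lemma 3. On $[d_1,d_J]$ we have $M'\le M\le4Jk$. Hence $d_{j+1}-d_j\ge1/(4J)$ and $k(d_{j+1}-d_j)\ge40$.

The sum of $K^{-\partial C/2}$ over the nonempty proper subsets $C$ is $2\{(1+K^{-1/2})^{k-1}-1\}\le4k/n$. So the $j$th sum in (10) lies between $c^k+c_j^k$ and $(1+4k/n)(c^k+c_j^k)$. Up to an additive constant, the logarithm of the ratio of (10) to $(c)_n$ is therefore $f_0(d)+\rho(d)$, where

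$$
f_0(d)=N_0d+k\sum_{j=1}^J(d-d_j)_+-\log(e^d)_n
$$

and

$$
0\le\rho(d)\le\frac{4Jk}n+\sum_j\log\big(1+e^{-k|d-d_j|}\big)\le2 .
$$

On $[d_j,d_{j+1}]$, the derivative $f_0'=N_0+jk-M$ decreases from $k/2$ to $-k/2$, at a rate of at most $4Jk$. The maximum of $f_0$ on this interval thus exceeds both endpoint values by at least

$$
\frac{(k/2)^2}{2\cdot4Jk}=\frac k{32J}\ge\delta+4 .
$$

Hence $f_0+\rho$ has $J-1$ modes of depth $\delta+2$. A sufficiently close data set has $J-1$ modes of depth $\delta$. □

## 4. Equal numbers of trials.

### 4.1. *The limiting curve.*

Now let $l_i=l$ for all $i$, with $l$ fixed as $n\to\infty$. Let $\pi$ be the beta-binomial law of one count, so that $L(\infty)=\prod_i\pi(y_i)$.

Consider the reversible chain that draws $\zeta$ from its posterior under $H$ given $y$, and then draws $y'\sim\mathrm{Bin}(l,\zeta)$. Its eigenvalues are 1 and

$$
\lambda_j=\frac{l(l-1)\cdots(l-j+1)}{(l+a+b)_j},\qquad j=1,\dots,l
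$$

[Diaconis, Khare and Saloff-Coste (2008)]. Indeed, $\mathscr E\{y'(y'-1)\cdots(y'-j+1)\mid y\}=\lambda_j(y+a)_j$. Let $\phi_1,\dots,\phi_l$ be the corresponding eigenfunctions, orthonormal under $\pi$, and define the scores

$$
X_j=n^{-1/2}\sum_{i=1}^n\phi_j(y_i).
$$

Put $x_j=-\log\lambda_j$, $\sigma(x)=1/(1+e^{-x})$ and $\kappa=\sigma'$. For $s\in[0,\infty)^l$, define

$$
\psi_s(x)=\frac12\sum_{j=1}^l\big\{s_j\,\sigma(x-x_j)-\log(1+e^{x-x_j})\big\}.
$$

**PROPOSITION 1 (Limiting curve).** *With $s_j=X_j^2$,*

$$
\log\{L(ne^{-x})/L(\infty)\}-\psi_s(x)\longrightarrow0
$$

*as $n\to\infty$, uniformly over bounded $x$ and over data sets with bounded $X=(X_1,\dots,X_l)$.*

The proof is in the Appendix. The curve $\psi_s$ has the form of a log-likelihood for a variance component. Such likelihoods are known to admit several maxima [see Gross, Drton and Petrović (2012) and Henn and Hodges (2014)]. Here the spectrum is dictated by $l$, $a$ and $b$, and only the nonnegative $s_j$ are free.

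With $\tau=e^x$ and $\rho_j=1/\lambda_j$,

$$
2\psi_s'(x)=\sum_j\{s_j\kappa(x-x_j)-\sigma(x-x_j)\}=\tau\sum_j\Big\{\frac{s_j\rho_j}{(\tau+\rho_j)^2}-\frac1{\tau+\rho_j}\Big\}. \tag{12}
$$

Over a common denominator, the last sum has a numerator of degree $2l-1$. So $\psi_s$ has at most $l$ local maxima. We show next that this bound is asymptotically attained.

### 4.2. *Data generated by the model.*

Suppose that the data follow the model with true weight $nu_0$, where $u_0\in(0,\infty]$ is fixed. The case $u_0=\infty$ means that the counts are independent draws from $\pi$. Call a property of the data *persistent* if its probability has a positive lower limit as $n\to\infty$.

**THEOREM 5 (Equal trials).** (a) *If $H$ is uniform and $l=2$, then having at least two local maxima is persistent.*

(b) *For every $\varepsilon>0$ and all sufficiently large $l$, having at least $(1-\varepsilon)l$ local maxima is persistent.*

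(c) *Let $\chi$ be continuous on a compact interval $I$, and let $\varepsilon>0$. For all sufficiently large $l$, the following property is persistent:*

$$
\inf_{A\in\mathbb R}\ \sup_{x\in I}\big|\log L(ne^{-x})-\chi(x)-A\big|<\varepsilon .
$$

PROOF. The vector $X$ has a nondegenerate normal limit, as shown in the Appendix. Strict local maxima, and the inequality in (c), survive small uniform perturbations on compact sets. By Proposition 1 and continuity in $s$, it is enough in each case to find one $s\in[0,\infty)^l$ for which $\psi_s$ has the stated property.

(a) Here $\rho_1=2$ and $\rho_2=10$. Take $s_1=0.375$ and $s_2=4.135$, and put $z=\tau+2>2$. The last sum in (12), multiplied by $z^2(z+8)^2$, equals

$$
0.75(z+8)^2+41.35z^2-z(z+8)(2z+8)=-2(z-2)(z-3)(z-4)+z^2/10 .
$$

Its signs at $z=2,\ 2.5,\ 3,\ 5$ are $+,-,+,-$. So there are two local maxima.

(b) With $x_0=0$, let

$$
h_j=x_{j+1}-x_j=\log\frac{l+a+b+j}{l-j},\qquad0\le j<l .
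$$

Take $s_j=jh_j$ for $j<l$, and $s_l=0$. Let $l\to\infty$ with $j/l\to\xi\in(0,1)$, and put $h=\log\{(1+\xi)/(1-\xi)\}$. We evaluate (12) at $x=x_j+th_j$ for $t\in\{0,1/2\}$.

Both $\kappa(z)$ and $|\sigma(z)-1_{\{z>0\}}|$ are at most $e^{-|z|}$. Uniformly over $|i-j|\le\sqrt l$, we have $h_i\to h$ and $s_i/j\to h$. For the other indices, $|x-x_i|\ge h\sqrt l/2$ eventually, and $s_i=O(l\log l)$. Dominated convergence and Poisson summation now give

$$
\frac{2\psi_s'(x_j+th_j)}j\longrightarrow h\sum_{m\in\mathbb Z}\kappa\{(t-m)h\}-1=2\sum_{m\ge1}\hat\kappa(2\pi m/h)\cos(2\pi mt),
$$

where $\hat\kappa(\omega)=\pi\omega/\sinh(\pi\omega)$ is the logistic characteristic function.

Since $\hat\kappa$ is positive and strictly decreasing on $(0,\infty)$, the limit is positive at $t=0$ and negative at $t=1/2$. By a subsequence argument, for large $l$ these two signs hold at every $j$ with $\varepsilon l/3\le j\le(1-\varepsilon/3)l$. Each such $j$ gives a local maximum in $(x_j,x_j+h_j/2)$.

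(c) We may assume that $\chi$ is continuously differentiable. The convolutions $\kappa*v$, with $v$ continuous and compactly supported in $(0,\infty)$, are dense in $C(I)$. To see this, let a signed measure $\nu$ on $I$ annihilate all of them. Then $\nu*\kappa$ vanishes on $(0,\infty)$, and hence everywhere, since it is real analytic. As $\hat\kappa$ has no real zeros, $\nu=0$. It therefore suffices, for a fixed $v$, to choose $s$ so that $2\psi_s'\to\kappa*v$ uniformly on $I$ as $l\to\infty$.

Let $m(z)=\#\{j\ge1:x_j\le z\}$. Then $\sum_j\sigma(x-x_j)=(\kappa*m)(x)$. As $l\to\infty$, we have $x_j\to0$ for each fixed $j$, while $x_l\to\infty$. So for large $l$, the support of $v$ lies in $[x_1,x_l]$ and $m+v\ge0$.

Let $b_1,\dots,b_l$ be the piecewise linear interpolation basis for the knots $x_1,\dots,x_l$, and take

$$
s_j=\int_{x_1}^{x_l}b_j(z)\{m(z)+v(z)\}\,dz\ \ge0 .
$$

Then $\sum_js_j\kappa(x-x_j)$ is the integral over $[x_1,x_l]$ of $m+v$ against the linear interpolant of $z\mapsto\kappa(x-z)$. On $[x_j,x_{j+1}]$ the interpolation error is $O(h_j^2e^{-x_j})$, uniformly in $x\in I$, because $|\kappa''|\le\kappa$. On the same interval, $m+v=O(j)$. Hence

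$$
\sup_I|2\psi_s'-\kappa*v|=O\Big(\sum_{j=1}^{l-1}jh_j^3e^{-x_j}+le^{-x_l}\Big).
$$

Now $h_j\ge2j/l$, so $x_j\ge j(j-1)/l$. Moreover, $h_j=O(j/l)$ for $1\le j\le l/2$, and $h_j=O(\log l)$ for all $j$. The terms with $j>l/2$, and the last term, are exponentially small in $l$. The remaining terms sum to

$$
O\Big(l^{-3}\sum_jj^4e^{-j(j-1)/l}\Big)=O(l^{-1/2}).\qquad\square
$$

REMARK. The probabilities in Theorem 5 may be very small, and the theorem says nothing about a true weight that stays bounded as $n$ grows. Liu's identities (2) remain valid, and we make no claim about the curve for his tack data. What fails is the guarantee that solving the likelihood equation, or climbing the curve from one starting value, finds the maximum likelihood estimate.

Two questions remain open. We do not know whether the factor $(\log n)^{1/2}$ in Theorem 2 is needed. Nor do we know whether, for a common $l\ge2$, the number of local maxima is bounded over all $n$ and all data. The bound $l$ in Section 4.1 is proved only for the limiting curves.

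## APPENDIX

PROOF OF LEMMA 1. Let $h_0$ be the density of $H$ at $1/2$, and define $R$ by $\sqrt\pi\,h_0/(2R)=e^{-\Lambda}$. Take

$$
l_i=\lceil2t_iR^2\rceil,\qquad y_i=\Big\lfloor l_i\Big(\frac12+\frac{\mu_i}{2R}\Big)\Big\rfloor .
$$

Write $p_i=y_i/l_i=1/2+\mu_i'/(2R)$ and $t_i'=l_i/(2R^2)$. Since $R$ grows exponentially in $\Lambda$, both $t_i'-t_i$ and $\mu_i'-\mu_i$ are $O(R^{-1+o(1)})$.

With $\zeta=1/2+x/(2R)$,

$$
-\log\frac{g_i(\zeta)}{g_i(p_i)}=l_i\int_{p_i}^\zeta\frac{u-p_i}{u(1-u)}\,du=2t_i'\int_{\mu_i'}^x\frac{z-\mu_i'}{1-z^2/R^2}\,dz .
$$

This equals $t_i(x-\mu_i)^2+o(1)$ uniformly on $|x|\le R^{1/4}$. On that set the density of $H$ is $h_0\{1+o(1)\}$.

Everywhere else the displayed quantity is at least $t_i'(x-\mu_i')^2\ge R^{1/3}$, for large $\Lambda$. That region thus contributes at most $\exp(-R^{1/3})$ to the integral below. This is negligible, because $S_B$ and $T_B$ are bounded by powers of $\Lambda$. The corresponding tail of the normal integral is negligible for the same reason. Therefore

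$$
\int\prod_{i\in B}\frac{g_i}{g_i(p_i)}\,dH=\{1+o(1)\}\frac{h_0}{2R}\Big(\frac\pi{T_B}\Big)^{1/2}e^{-S_B}=\{1+o(1)\}\frac{w(B)}{\Gamma(|B|)} .
$$

Substitute this in (1). The factor $\prod_ig_i(p_i)$ is common to all partitions, and there are finitely many partitions, each with positive weight. □

PROOF OF PROPOSITION 1. By compactness, it suffices to consider sequences along which $x$ and $X$ converge. Let $p_F$ be the law of one count given $F$, and write

$$
n^{1/2}(p_F/\pi-1)=\sum_jW_j\phi_j,\qquad W_j=n^{1/2}\int\mathscr E\{\phi_j(y)\mid\zeta\}\,F(d\zeta).
$$

Under $H$, the functions $\mathscr E\{\phi_j(y)\mid\zeta\}$ have mean zero, are uncorrelated and have variances $\lambda_j$. Represent $F$ as a normalized gamma process with shape measure $cH$. This process has stationary independent increments in $c$, so the central limit theorem applies. For $c=ne^{-x}$, it shows that the $W_j$ converge jointly to independent $N(0,v_j)$ variables, where $v_j=\lambda_je^x$.

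The ratio $L(c)/L(\infty)$ is the expectation over $F$ of $\prod_ip_F(y_i)/\pi(y_i)$. Since $X$ is bounded, the empirical law $\hat\pi$ of the counts tends to $\pi$. By Taylor expansion, the logarithm of the product is

$$
\sum_j(W_jX_j-W_j^2/2)+o(1),
$$

uniformly for bounded $W$. For every $F$, the same logarithm is at most

$$
n\sum_y\hat\pi(y)\log\frac{\hat\pi(y)}{\pi(y)}\le n\sum_y\frac{\{\hat\pi(y)-\pi(y)\}^2}{\pi(y)}=\sum_jX_j^2 .
$$

The product is thus bounded, and we may pass to the limit in the expectation. The limit is

$$
\prod_j(1+v_j)^{-1/2}\exp\Big\{\frac{X_j^2v_j}{2(1+v_j)}\Big\}=\exp\psi_s(x).\qquad\square
$$

Finally, we verify the normal limit used in Theorem 5. When the true weight is $nu_0$, the vector $W$ converges as above with $v_j=\lambda_j/u_0$, and $W=0$ if $u_0=\infty$. Given $F$, the vector $X-W$ is a normalized sum of bounded, centered, independent vectors. Their covariance tends in probability to the identity. Hence $X$ converges to a centered normal vector with independent coordinates and variances $1+\lambda_j/u_0$.

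## REFERENCES

ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

BERRY, D. A. and CHRISTENSEN, R. (1979). Empirical Bayes estimation of a binomial parameter via mixtures of Dirichlet processes. *Ann. Statist.* **7** 558–568.

DIACONIS, P., KHARE, K. and SALOFF-COSTE, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* **23** 151–178.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GOOD, I. J. (1965). *The Estimation of Probabilities.* MIT Press.

GROSS, E., DRTON, M. and PETROVIĆ, S. (2012). Maximum likelihood degree of variance component models. *Electron. J. Statist.* **6** 993–1016.

HENN, L. and HODGES, J. S. (2014). Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *Internat. Statist. Rev.* **82** 90–105.

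KYUNG, M., GILL, J. and CASELLA, G. (2010). Estimation in Dirichlet random effects models. *Ann. Statist.* **38** 979–1009.

LEVIN, B. and REEDS, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Ann. Statist.* **5** 79–87.

LIU, J. S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.* **24** 911–930.

LO, A. Y. (1984). On a class of Bayesian nonparametric estimates. I. Density estimates. *Ann. Statist.* **12** 351–357.

MCAULIFFE, J. D., BLEI, D. M. and JORDAN, M. I. (2006). Nonparametric empirical Bayes for the Dirichlet process mixture model. *Statist. Comput.* **16** 5–14.

SZÁSZ, O. (1950). Generalization of S. Bernstein's polynomials to the infinite interval. *J. Res. Nat. Bur. Standards* **45** 239–245.
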